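\documentclass[12pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Least Favorable Asymptotic Distribution for a Single Joinpoint Test with Arbitrary Observation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The null distribution of the test statistic for a single joinpoint depends on how the observation times are spaced. This paper determines how large the spacing can make it. For independent Gaussian errors with a known common variance and any $n$ distinct times, the statistic is stochastically no larger than the maximum of two independent standardized Brownian bridge suprema, each trimmed at $1/n$. The bound is asymptotically sharp. For independent and identically distributed errors with more than two moments, the least favorable limit under the Darling--Erd\H{o}s normalization is $\exp(-4e^{-y})$, the square of the mean shift limit. Excluding a fixed fraction of the observation times at each end from the search improves this only to $\exp(-2e^{-y})$. Times that are equally spaced on the logit scale attain both limits.
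\end{abstract}

\noindent\textbf{Keywords:} Brownian Bridge, Darling--Erd\H{o}s Theorem, Joinpoint Model, Least Favorable Design, Total Positivity.

\section{Introduction}

Many changepoint analyses ask whether a trend has bent. The usual model is a joinpoint regression, in which two lines meet at an unknown time, and the usual test maximizes the standardized slope change over that time. The observations need not be equally spaced. Historical records thin out, and the role of time is often played by a covariate such as a dose.

Spacing is irrelevant when testing for a mean shift, since only the order of the data matters. That statistic is governed by a standardized Brownian bridge and has an extreme value limit \citep{darling1956,yao1986}. For joinpoints, spacing matters. \citet{shi2025} derive the Gaussian process limit for equally spaced times, compare it with the standardized bridge, and tabulate its quantiles after trimming. Extreme value limits for related trend tests with equal spacing appear in \citet{jaruskova1998}, \citet{huskova2000} and \citet{aue2008}, and \citet{shen2022} prove iterated logarithm bounds for splines, again with equal spacing. The Rice and tube formula bounds of \citet{davies1987}, \citet{knowles1989} and \citet{fang2020} apply to a given design, but they involve an arc length that changes with the design. Bounds valid for all designs follow from Bonferroni's inequality or from the convex regression theory of \citet{bellec2018}, and these have order $\sqrt{\log n}$.

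To our knowledge, the worst case over all spacings has not been determined. In particular, can irregular spacing make the joinpoint statistic larger than the mean shift statistic, and does trimming keep it bounded? We show that the worst case behaves asymptotically like the larger of \emph{two} independent mean shift statistics, and that after trimming it behaves like one untrimmed mean shift statistic. The upper bounds hold in finite samples for Gaussian errors with known variance. The limit laws hold for independent and identically distributed (IID) errors with more than two moments.

\section{Model and Bounds for the Changepoint Test Statistic}

A \emph{design} is a set of nonrandom times $x_1<\cdots<x_n$, with $n\ge3$. The model is
\[
X_i=\mu+\alpha x_i+\beta(x_i-t)_++\epsilon_i,\qquad 1\le i\le n,
\]
where $\{\epsilon_i\}$ is IID with mean zero and variance $\sigma^2>0$, and the joinpoint $t\in(x_1,x_n)$ is unknown. All probabilities below are computed under $H_0:\beta=0$.

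Write $\ip fg=\sum_i f(x_i)g(x_i)$, and identify a function with its vector of values on the design when convenient. Let $g_t$ be the function $(x-t)_+$ minus its least squares line, and put $u_t=g_t/\|g_t\|$. The function $(t-x)_+$ has the same residual $g_t$. The standardized estimator of $\beta$ and its correlation function are
\[
J_t=\frac{\hat\beta_t}{\mathrm{Var}(\hat\beta_t)^{1/2}}=\frac{\ip{u_t}{X}}{\sigma},
\qquad \rho(s,t)=\ip{u_s}{u_t}.
\]
Under $H_0$, $J_t=\ip{u_t}{\epsilon}/\sigma$. The vector $u_t$ is continuous in $t$, and it is constant for $t\in(x_1,x_2]$ and for $t\in[x_{n-1},x_n)$. The untrimmed and trimmed statistics are
\[
J_{\max}=\max_{x_2\le t\le x_{n-1}}|J_t|,\qquad
J_{\max,\delta}=\max_{x_k\le t\le x_{n+1-k}}|J_t|.
\]
In the latter, $0<\delta<1/2$, $k=\lceil\delta n\rceil$, and $n$ is large enough that $2\le k<n/2$.

Let $U$ be the stationary zero-mean Gaussian process with covariance $e^{-|h|/2}$ at lag $h$, and set
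\[
H(L,c)=P\Big(\sup_{0\le v\le L}|U(v)|\le c\Big).
\]
If $B$ is a Brownian bridge, then $B(v)/\sqrt{v(1-v)}$ has the same law as the process $U(\log\{v/(1-v)\})$. In particular,
\[
H(2\log(n-1),c)=P\bigg(\sup_{1/n\le v\le1-1/n}\frac{|B(v)|}{\sqrt{v(1-v)}}\le c\bigg).
\]

The limiting correlation found by \citet{shi2025} can be written as $(3r-r^3)/2$, where $r$ is the correlation of the standardized bridge at the same two times. With equal spacing, the joinpoint process is therefore the more strongly correlated of the two, as \citet{fearnhead2022} also observe. This suggests using the bridge as an upper bound. For a general design, we run it on a clock defined by the correlations themselves. For $s\le t$, put
\[
L(s,t)=-2\log\rho(s,t),
\]
and call this the \emph{$L$-length} of $[s,t]$. It is the lag at which $U$ has correlation $\rho(s,t)$. The following deterministic facts are proved in the Appendix.

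\begin{proposition}\label{prop}
For every design:
\begin{enumerate}
\item[(a)] $0<\rho(r,t)\le\rho(r,s)\rho(s,t)$ whenever $x_1<r\le s\le t<x_n$.
\item[(b)] $[x_2,x_{n-1}]$ is the union of two closed intervals of $L$-length at most $2\log(n-1)$.
\item[(c)] $[x_k,x_{n+1-k}]$ is the union of two closed intervals of $L$-length at most $\log4$ and at most two closed intervals of $L$-length at most $\log(8n/\delta)$.
\end{enumerate}
\end{proposition}

Slepian's inequality does not apply to absolute values, so we use two results of Royen instead.
\begin{enumerate}
\item[(R1)] \citep[Theorem 4]{royen2015}. Let $R$ and $R_0$ be nonsingular $d\times d$ correlation matrices with $R\ge R_0$ entrywise. Suppose that all entries of $R_0$ are positive and all off-diagonal entries of $R_0^{-1}$ are nonpositive. Then $N(0,R)$ gives each cube $[-c,c]^d$ at least as much probability as $N(0,R_0)$ does.
\item[(R2)] \citep{royen2014}. For a centered Gaussian law $P$ on $\mathbb R^n$ and closed convex sets $C_1,C_2$ that are symmetric about the origin, $P(C_1\cap C_2)\ge P(C_1)P(C_2)$.
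\end{enumerate}

\begin{theorem}\label{thm:window}
Suppose that the errors are IID $N(0,\sigma^2)$ with $\sigma$ known. For every design, all $x_1<s\le t<x_n$, and all $c>0$,
\begin{equation}\label{eq:window}
P\Big(\max_{s\le v\le t}|J_v|\le c\Big)\ge H(L(s,t),c).
\end{equation}
The bound is sharp in the following sense. For each $L>0$, there is a sequence of designs and intervals along which $L(s,t)\to L$ and the maximum in \eqref{eq:window} converges in distribution to $\sup_{[0,L]}|U|$.
\end{theorem}

\begin{proof}
Put $\tau(v)=L(s,v)$. For $s\le v\le v'\le t$, Proposition~\ref{prop}(a) gives
\[
1\ge\rho(v,v')\ge\frac{\rho(s,v')}{\rho(s,v)}=e^{-\{\tau(v')-\tau(v)\}/2}.
\]
Hence $\tau$ is nondecreasing with values in $[0,L(s,t)]$, and $\tau(v)=\tau(v')$ forces $J_v=J_{v'}$.

Take finitely many $v_j\in[s,t]$ with distinct values of $\tau$. Let $R$ and $R_0$ be the correlation matrices of $\{J_{v_j}\}$ and $\{U(\tau(v_j))\}$, so that $R\ge R_0$. The matrix $R_0$ belongs to a nondegenerate Gaussian Markov chain with positive correlations, so its inverse is tridiagonal with nonpositive off-diagonal entries. Apply (R1) to the nonsingular matrix $\theta R+(1-\theta)R_0$, $0<\theta<1$, and let $\theta\uparrow1$. Since cubes are closed, this gives $P(\max_j|J_{v_j}|\le c)\ge H(L(s,t),c)$. Continuity of $J_v$ in $v$ yields \eqref{eq:window}. Sharpness is shown in Appendix~\ref{app:logit}.
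\end{proof}

\begin{theorem}\label{thm:finite}
Suppose that the errors are IID $N(0,\sigma^2)$ with $\sigma$ known. For every design and all $c>0$,
\begin{align}
P(J_{\max}\le c)&\ge H(2\log(n-1),c)^2,\label{eq:two}\\
P(J_{\max,\delta}\le c)&\ge H(\log4,c)^2\,H(\log(8n/\delta),c)^2.\label{eq:trim}
\end{align}
\end{theorem}

\begin{proof}
For each interval $I$ in Proposition~\ref{prop}(b) or (c), the event $\{\max_{t\in I}|J_t|\le c\}$ is a closed symmetric convex set of error vectors. Apply (R2) and then \eqref{eq:window}.
\end{proof}

There is no comparable bound in the other direction. For the design $(-M,1,\ldots,n-2,M)$ with $M\to\infty$, all $u_t$ with $1\le t\le n-2$ converge uniformly to one vector, so $J_{\max}$ converges to $|N(0,1)|$.

Our main result shows that \eqref{eq:two} and \eqref{eq:trim} are asymptotically sharp, and that normality is not needed in the limit. Put
\[
a_n=\sqrt{2\log\log n},\qquad
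b_n=2\log\log n+\tfrac12\log\log\log n-\tfrac12\log\pi,\qquad
c_n(y)=\frac{b_n+y}{a_n}.
\]

\begin{theorem}\label{thm:limit}
Suppose that the errors are IID from a fixed law with mean zero, variance $\sigma^2>0$, and $E|\epsilon_1|^p<\infty$ for some $p>2$. For every real $y$ and every fixed $\delta\in(0,1/2)$,
\begin{align*}
\lim_{n\to\infty}\ \inf_{x_1<\cdots<x_n}P(a_nJ_{\max}-b_n\le y)&=\exp(-4e^{-y}),\\
\lim_{n\to\infty}\ \inf_{x_1<\cdots<x_n}P(a_nJ_{\max,\delta}-b_n\le y)&=\exp(-2e^{-y}).
\end{align*}
Both limits are attained by the designs
\begin{equation}\label{eq:logit}
x_i=\frac1{1+2^{m-i}},\qquad m=\lfloor n/2\rfloor.
\end{equation}
These conclusions remain true if $t$ is restricted to the observation times, and if $\sigma^2$ is replaced by the residual mean square of the straight line fit.
\end{theorem}

The proof is in Appendices~\ref{app:logit} and~\ref{app:general}. The design \eqref{eq:logit} has half of its points near zero and half near one, so fitting a line nearly amounts to fitting a separate mean to each half. Within each half the spacing is nearly geometric, and a change of slope looks like a step. This produces two independent mean shift statistics. Each draws its extremes from the two ends of its half, and trimming removes only the two outer ends. The use of geometric spacing to turn slope changes into steps is due to \citet{bellec2018}, in convex regression.

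Table~\ref{tab} lists approximate critical values from \eqref{eq:two}. They were computed from the tail approximation $1-H(L,c)\approx\varphi(c)\{L(c-1/c)+4/c\}$ of \citet{miller1982}, where $\varphi$ is the standard normal density. No proof uses this approximation.

\begin{table}[ht]
\centering
\caption{Approximate quantiles of the bound \eqref{eq:two} for $J_{\max}$.}
\label{tab}
\begin{tabular}{rccc}
\toprule
$n$ & 90\% & 95\% & 99\%\\
\midrule
100 & 3.29 & 3.52 & 3.99\\
1{,}000 & 3.42 & 3.64 & 4.09\\
10{,}000 & 3.51 & 3.72 & 4.16\\
\bottomrule
\end{tabular}
\end{table}

\section{Application}

We apply the results to three ways of calibrating a nominal 5\% test with irregularly spaced data, under the error assumptions of Theorem~\ref{thm:limit}.

The first is to trim and use a quantile computed for equal spacing, such as the value 2.658 that \citet{shi2025} report for $\delta=0.05$. Such quantiles do not transfer to arbitrary designs. Along \eqref{eq:logit}, $J_{\max,\delta}\to\infty$ in probability, so the false alarm rate of any fixed critical value tends to one, albeit slowly.

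The second is to borrow the untrimmed mean shift threshold $c_n(y)$, where $\exp(-2e^{-y})=0.95$. For $J_{\max}$, the largest false alarm rate over all designs then tends to $1-0.95^2=9.75\%$. For $J_{\max,\delta}$, it tends to exactly 5\%. Replacing $y$ by $y+\log2$ restores the 5\% level for $J_{\max}$.

The third is to use \eqref{eq:two}, which for Gaussian errors with known variance is valid at every sample size. When $t$ is restricted to the observation times, Bonferroni's inequality is also valid for all designs. Its 95\% values for the sample sizes in Table~\ref{tab} are about 3.48, 4.06 and 4.56, so it is slightly better at $n=100$ and increasingly worse for the two longer series. For a single known design, a calibration specific to that design can be considerably smaller than either.

\section{Conclusion}

The null distribution of the single joinpoint statistic varies widely with the spacing of the data. With Gaussian errors, it ranges from that of one absolute normal variable to, asymptotically, that of the larger of two independent mean shift statistics. Trimming halves the constant in the least favorable limit law but does not make the statistic uniformly bounded. We have not identified the least favorable design for a fixed $n$, and we have not treated dependent errors or joins of higher degree.

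\appendix
\section{Appendix: correlations and limit laws for arbitrary designs}

Throughout, $C$ denotes a constant that depends on neither $n$ nor the design.

\subsection{Proof of Proposition~\ref{prop}}

Part (c) requires weighted designs, so we prove (a) and (b) for the inner product $\ip fg=\sum_iw_if(x_i)g(x_i)$, where all $w_i\ge1$. Put $W=\sum_iw_i$, and let $e_i$ be the indicator of $x_i$. Part (a) is an instance of the classical total positivity of Green's kernels \citep{karlin1968}; we give a direct proof.

\paragraph{Part (a): positivity.}
The function $g_s$ is convex, orthogonal to all lines, and not identically zero on the design. It therefore takes both signs on the design, and $\{x\in[x_1,x_n]:g_s(x)\le0\}$ is an interval $[z_1,z_2]$ with $z_1<z_2$. If $z_1=x_1$, then $g_s(x)(x-z_2)$ is nonnegative on the design and positive at $x_n$, contradicting orthogonality. Hence $z_1>x_1$, and likewise $z_2<x_n$. In particular, $g_s(x_1)>0$ and $g_s(x_n)>0$.

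Let $f=(x-t)_+$, and let $\ell$ be the line agreeing with $f$ at $z_1$ and $z_2$. By convexity, $(f-\ell)g_s\ge0$ on $[x_1,x_n]$. The function $f-\ell$ is positive at $x_1$ or at $x_n$, since otherwise it would vanish on all of $[x_1,x_n]$. Thus $\ip{g_s}{g_t}=\ip{g_s}{f-\ell}>0$.

\paragraph{Part (a): the product inequality.}
Put
\[
f=(r-x)_+,\qquad \phi=(s-x)_+,\qquad \psi=(x-s)_+,\qquad h=(x-t)_+.
\]
The functions $1,\phi,\psi$ span the same three-dimensional space as $1,x,g_s$. The residuals of $f$ and $h$ from this space have inner product
\[
\Delta=\|g_r\|\,\|g_t\|\{\rho(r,t)-\rho(r,s)\rho(s,t)\}.
\]
Let a tilde denote the residual from the orthogonal pair $\phi,\psi$. Then $\tilde f$ vanishes for $x\ge s$ and $\tilde h$ vanishes for $x\le s$, so $\ip{\tilde f}{\tilde h}=0$. Projecting out $\tilde1$ as well gives
\[
\Delta=-\ip{\tilde f}{1}\ip{\tilde h}{1}/\|\tilde1\|^2.
\]
Give each $x_i<s$ the probability $w_i\phi(x_i)^2/\|\phi\|^2$. Under this law,
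\[
\ip{\tilde f}{1}=\ip f1-\frac{\ip f\phi\ip\phi1}{\|\phi\|^2}
=\|\phi\|^2\,\mathrm{Cov}(f/\phi,\,1/\phi)\le0,
\]
because $f/\phi$ is nonincreasing and $1/\phi$ is increasing on $x<s$. By reflection, $\ip{\tilde h}{1}\le0$. Hence $\Delta\le0$, which proves (a). Note that, by (a), shrinking an interval cannot decrease the correlation between its endpoints.

\paragraph{Part (b).}
We show that there is a $t^*\in[x_2,x_{n-1}]$ such that
\begin{equation}\label{eq:split}
\rho(s,t)\ge\frac{\sqrt{\min(w_1,w_n)}}{W-1}
\qquad\text{if } s,t\in(x_1,t^*]\ \text{ or }\ s,t\in[t^*,x_n).
\end{equation}
With unit weights, this is (b).

Let $v$ be the residual of $e_1$ from lines. Then $u_{x_2}=v/\|v\|$ and
\[
\|v\|^2\le\|e_1-w_1/W\|^2=w_1(1-w_1/W)\le w_1(W-1)/W.
\]
Therefore
\[
\rho(x_2,t)=\frac{w_1u_t(x_1)}{\|v\|}\ge\sqrt{\frac{w_1W}{W-1}}\;u_t(x_1),
\]
and the analogous bound holds at the right end. By convexity, $M=\max\{u_t(x_1),u_t(x_n)\}$ is the largest value of $u_t$ on the design. Since $\ip{u_t}{1}=0$, $\|u_t\|=1$ and $w_i\ge1$,
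\[
WM^2+1=\sum_iw_i\{M-u_t(x_i)\}^2\le\Big(\sum_iw_i\{M-u_t(x_i)\}\Big)^2=W^2M^2.
\]
Thus $M^2\ge1/\{W(W-1)\}$. For every $t$, the larger of $\rho(x_2,t)$ and $\rho(t,x_{n-1})$ is therefore at least the bound in \eqref{eq:split}. The difference of these two correlations is continuous, nonnegative at $t=x_2$, and nonpositive at $t=x_{n-1}$. Let $t^*$ be a zero of the difference. Then \eqref{eq:split} follows from (a).

\paragraph{Part (c).}
Start with unit weights, and write $a=x_k$ and $b=x_{n+1-k}$. Put $A_j=\sum_{i<k}(a-x_i)^j$ and $N=A_1^2/A_2$, so that $1\le N\le k-1$. Replace $x_1,\ldots,x_k$ by a point of weight $N$ at $a-A_2/A_1$ and a point of weight $k-N$ at $a$. This preserves the sum of every quadratic polynomial over these points. Make the corresponding replacement at the right end.

For $t\in[a,b]$, the functions $1$, $x$ and $(x-t)_+$ are linear on each of $(-\infty,a]$ and $[b,\infty)$. Their inner products are therefore unchanged, and so is $\rho$ on $[a,b]$. We now work in the new design. Its weights are at least one and sum to $n$, and $u_a$ and $u_b$ are the normalized residuals of the indicators of its two outermost points.

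Delete each outermost point whose weight is less than $k/2$. The remaining design has at least three points, and both of its end weights are at least $k/2$. Let $\rho'$ be its correlation function. By \eqref{eq:split}, there is a $t^*$ such that $\rho'(s,t)\ge\sqrt{k/2}/n$ whenever $s,t\in(a,b)$ lie weakly on the same side of $t^*$.

Deleting a point is equivalent to adding its indicator as a regressor. Let $\Pi$ be the projection onto the span of those of $u_a,u_b$ that correspond to deleted points. For $s,t\in(a,b)$,
\begin{equation}\label{eq:delete}
\rho(s,t)=\ip{\Pi u_s}{\Pi u_t}+\sqrt{(1-\|\Pi u_s\|^2)(1-\|\Pi u_t\|^2)}\;\rho'(s,t).
\end{equation}
We claim that $\Pi u_t=\lambda_1u_a+\lambda_2u_b$ with $0\le\lambda_1\le\rho(a,t)$ and $0\le\lambda_2\le\rho(t,b)$. This is clear if at most one point is deleted. If both are deleted, then $u_a$ and $u_b$ are linearly independent, and by (a),
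\[
\lambda_1=\frac{\rho(a,t)-\rho(a,b)\rho(t,b)}{1-\rho(a,b)^2}\ge0.
\]
Similarly $\lambda_2\ge0$. The upper bounds follow from $\rho(a,t)=\lambda_1+\lambda_2\rho(a,b)$ and its mirror image. Consequently,
\[
\ip{\Pi u_s}{\Pi u_t}\ge0,\qquad \|\Pi u_t\|^2\le\rho(a,t)^2+\rho(t,b)^2.
\]

Cover $[a,b]$ by the three sets
\[
\{t:\rho(a,t)\ge\tfrac12\},\qquad
\{t:\rho(t,b)\ge\tfrac12\},\qquad
\{t:\rho(a,t)\le\tfrac12,\ \rho(t,b)\le\tfrac12\}.
\]
By (a), the first two are closed intervals of $L$-length at most $\log4$. The third is empty or a closed subinterval of $(a,b)$, on which $\|\Pi u_t\|^2\le1/2$. Split it at $t^*$. On each piece, \eqref{eq:delete} gives $\rho\ge\rho'/2\ge\sqrt{k/8}/n$. Each piece thus has $L$-length at most $\log(8n^2/k)\le\log(8n/\delta)$. \qed

\subsection{Gaussian errors and the least favorable design}\label{app:logit}

This subsection proves Theorem~\ref{thm:limit} for Gaussian errors with $\sigma=1$ known, together with the sharpness assertion of Theorem~\ref{thm:window}. We use the limit theorem of \citet{darling1956} for $U$ in the following form \citep[see also][]{csorgo1997}: if $L_n/\log n\to\lambda\in[0,\infty)$, then
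\begin{equation}\label{eq:DE}
H(L_n,c_n(y))\longrightarrow\exp(-\lambda e^{-y}).
\end{equation}
By Theorem~\ref{thm:finite} and \eqref{eq:DE}, the lower limits of the two infima in Theorem~\ref{thm:limit} are at least $\exp(-4e^{-y})$ and $\exp(-2e^{-y})$. It suffices to prove the reverse bounds for the design \eqref{eq:logit}, with $t$ restricted to the observation times.

For that design, $x_i\le2^{i-m}$ and $1-x_i\le2^{m-i}$, so $\|x-\mathbf 1_{\{i>m\}}\|^2\le2$. After centering, $\mathbf 1_{\{i>m\}}$ has norm of order $\sqrt n$. Hence the projections onto $\mathrm{span}(1,x)$ and $\mathrm{span}(1,\mathbf 1_{\{i>m\}})$ differ by at most $Cn^{-1/2}$ in operator norm.

Let $2\le j<m$. For $i\le j$, we have $x_i/x_j\le2^{i-j+1}$, so $\|(1-x/x_j)_+-\mathbf 1_{\{i\le j\}}\|\le C$. Since $\|\mathbf 1_{\{i\le j\}}\|\le\sqrt n$, it follows that $g_{x_j}/x_j$ lies within distance $C$ of
\[
\mathbf 1_{\{i\le j\}}-(j/m)\mathbf 1_{\{i\le m\}}.
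\]
This is the mean shift contrast for the first $m$ observations, and its squared norm is $j(m-j)/m$. If $v_j$ denotes its normalization, then
\begin{equation}\label{eq:close}
\|u_{x_j}-v_j\|\le C\min(j,m-j)^{-1/2}.
\end{equation}

The variables $\ip{v_j}{\epsilon}$ can be realized as $U_1(\tau_j)$, where $U_1$ is a copy of $U$ and $\tau_j=\log\{j/(m-j)\}$. Put $K=\lceil(\log n)^2\rceil$. By \eqref{eq:close} and a union bound,
\[
\max_{K\le j\le m-K}|J_{x_j}-U_1(\tau_j)|=O_P\big(\sqrt{(\log n)/K}\big).
\]
In this range, consecutive $\tau_j$ differ by at most $2/K$. The oscillation of $U_1$ over such a gap has sub-Gaussian tails on the scale $K^{-1/2}$, so the largest oscillation is also $O_P(\sqrt{(\log n)/K})$. Thus, uniformly in $K\le j_1<j_2\le m-K$,
\begin{equation}\label{eq:OU}
\max_{j_1\le j\le j_2}|J_{x_j}|=\sup_{[\tau_{j_1},\tau_{j_2}]}|U_1|+o_P(1/a_n).
\end{equation}
The same argument applies to the last $n-m$ observations, counted from the right, because $(1-x_i)/(1-x_j)\le2^{j-i+1}$ for $i\ge j>m$. It yields a copy $U_2$ of $U$, which can be taken independent of $U_1$ because the two sets of contrasts use disjoint observations.

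For $J_{\max}$, take $j_1=K$ and $j_2=m-K$, so that $\tau_{j_2}-\tau_{j_1}\sim2\log n$. For $J_{\max,\delta}$, take $j_1=k$ and $j_2=m-K$, so that $\tau_{j_2}-\tau_{j_1}\sim\log n$. Do likewise in the second half. By \eqref{eq:DE}, \eqref{eq:OU} and independence, the upper limits of the two probabilities are at most $\{\exp(-2e^{-y})\}^2$ and $\{\exp(-e^{-y})\}^2$, as required.

For Theorem~\ref{thm:window}, choose $j_1$ and $j_2$ with $\tau_{j_1}\to-L/2$ and $\tau_{j_2}\to L/2$. Then $L(x_{j_1},x_{j_2})\to L$ by \eqref{eq:close}. The maximum of $|J_v|$ over $[x_{j_1},x_{j_2}]$ is bounded below by \eqref{eq:OU} and stochastically bounded above by \eqref{eq:window}. It therefore converges in distribution to $\sup_{[0,L]}|U|$. \qed

\subsection{General errors}\label{app:general}

We need a Gaussian approximation that is uniform over designs. The obstacle is that $u_t$ can put substantial weight on a single observation, even in the interior of the series. The first lemma confines such observations to neighborhoods of three indices. The second shows that joinpoint times sharing such an observation are correlated. All weights now equal one.

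\begin{lemma}\label{lem:env}
For every design, there is an index $q$ such that every convex function $g$ satisfies
\[
|g(x_i)|\le\frac{6\|g\|}{\sqrt{D_i}},\qquad D_i=1+\min(i-1,\,|i-q|,\,n-i),\qquad 1\le i\le n.
\]
\end{lemma}

\begin{proof}
Put $\omega_i=\inf\{\|g\|^2:g\text{ convex},\ |g(x_i)|=1\}$, so that $\omega_i\ge1$. Let $d_i=\min(i-1,n-i)$, and call $i$ \emph{exceptional} if $\omega_i<d_i/32$. We claim that any two exceptional indices $i<j$ satisfy
\begin{equation}\label{eq:claim}
\max(\omega_i,\omega_j)\ge(j-i-1)/32.
\end{equation}

Suppose not, and put $d=j-i-1$. Choose convex $g$ and $h$ with $|g(x_i)|=|h(x_j)|=1$, $\|g\|^2<\min(d_i,d)/32$ and $\|h\|^2<\min(d_j,d)/32$. If $g(x_i)=1$, then convexity gives $g\ge1$ on one whole side of $x_i$, and so $\|g\|^2\ge d_i$. Hence $g(x_i)=-1$, and likewise $h(x_j)=-1$.

Put $N_1=\min(i-1,d)$, $N_2=\min(d,n-j)$ and $\theta=\sqrt{N_1/N_2}$. The sum of $g^2/N_1+h^2/N_2$ over the design is less than $1/16$. There are at least $N_1$ design points to the left of $x_i$, at least $\max(N_1,N_2)$ strictly between $x_i$ and $x_j$, and at least $N_2$ to the right of $x_j$. Minimizing the summand within each group gives points $a<x_i<z<x_j<b$ with
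\[
|h(a)|\le\frac1{4\theta},\qquad
|g(z)|\le\frac{\min(1,\theta)}4,\qquad
|h(z)|\le\frac{\min(1,1/\theta)}4,\qquad
|g(b)|\le\frac\theta4.
\]
By convexity of $g$,
\[
\frac{3/4}{z-a}\le\frac{g(z)-g(x_i)}{z-x_i}\le\frac{g(b)-g(z)}{b-z}\le\frac{\theta/2}{b-z},
\]
so $b-z\le\frac23\theta(z-a)$. The mirror argument for $h$ gives $z-a\le\frac23\theta^{-1}(b-z)$. These inequalities are incompatible, which proves \eqref{eq:claim}.

Let $q$ be an exceptional index with the smallest $\omega_q$, or let $q=1$ if there is none. By \eqref{eq:claim}, every exceptional $i$ has $\omega_i\ge(|i-q|-1)/32$. Every other $i$ has $\omega_i\ge d_i/32$. In both cases, $D_i\le2+32\omega_i\le36\omega_i$.
\end{proof}

\begin{lemma}\label{lem:share}
For every design, all $s,t\in(x_1,x_n)$, and all $i$, $\rho(s,t)\ge u_s(x_i)u_t(x_i)$.
\end{lemma}

\begin{proof}
Since $\rho>0$, we may assume that the right side is positive. Let $v$ be the residual of $e_i$ from lines, so that $0<\|v\|\le1$. Let $g_s'$ and $g_t'$ be the residuals of $(x-s)_+$ and $(x-t)_+$ from $\mathrm{span}(1,x,e_i)$. These vanish at $x_i$ and elsewhere equal the residuals for the design with $x_i$ deleted. Either one of them is zero or Proposition~\ref{prop}(a) applies, so $\ip{g_s'}{g_t'}\ge0$. Hence
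\[
\ip{g_s}{g_t}=\ip{g_s'}{g_t'}+\frac{g_s(x_i)g_t(x_i)}{\|v\|^2}\ge g_s(x_i)g_t(x_i).\qedhere
\]
\end{proof}

We now complete the proof of Theorem~\ref{thm:limit}, taking $\sigma=1$.

\paragraph{The coupling.}
By \citet{komlos1976} and \citet{major1976}, an IID sequence $\{\epsilon_j'\}$ with the error law and an IID standard normal sequence $\{Z_j'\}$ can be constructed together so that
\[
\sup_{j\ge1}\,j^{-1/p}\Big|\sum_{l\le j}(\epsilon_l'-Z_l')\Big|<\infty\qquad\text{almost surely}.
\]
Take four independent copies of this construction, and let $\Xi$ be the largest of the four suprema. The law of $\Xi$ depends on neither $n$ nor the design.

Assign each index to the nearest of $1$, $q$ and $n$, and split the group belonging to $q$ into its parts $i<q$ and $i\ge q$. This divides $\{1,\ldots,n\}$ into at most four runs of consecutive indices. List each run as $i_1,i_2,\ldots$, moving away from the index to which it is assigned, so that $D_{i_j}\ge j$. Using one copy of the construction for each run, set $\epsilon_{i_j}=\epsilon_j'$ and $Z_{i_j}=Z_j'$. Then $\epsilon$ has the required law and $Z$ is a standard normal vector. Write $J_t^Z=\ip{u_t}{Z}$ and $\kappa_t=\max_i|u_t(x_i)|$.

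Consider the terms $2^\nu\le j<2^{\nu+1}$ of one run. By Lemma~\ref{lem:env}, the values $u_t(x_{i_j})$ are bounded in magnitude by $s_\nu=\min(\kappa_t,6\cdot2^{-\nu/2})$. By convexity, they form at most two monotone pieces, so their total variation is at most $4s_\nu$. Summation by parts bounds the contribution of these terms to $|J_t-J_t^Z|$ by $6s_\nu2^{(\nu+1)/p}\,\Xi$. Sum over the runs and over $\nu\ge0$, separating the cases $2^\nu\le\kappa_t^{-2}$ and $2^\nu>\kappa_t^{-2}$. Since $p>2$, both sums are geometric, and
\begin{equation}\label{eq:couple}
|J_t-J_t^Z|\le C\,\Xi\,\kappa_t^{1-2/p}\qquad\text{for all }t.
\end{equation}

\paragraph{Times with a heavily weighted observation.}
Put $\kappa=(\log n)^{-1/10}$ and $S=\{t\in[x_2,x_{n-1}]:\kappa_t\ge\kappa\}$. Then $S$ is the union of the compact sets
\[
S_i^\pm=\{t\in[x_2,x_{n-1}]:\pm u_t(x_i)\ge\kappa\}.
\]
By Lemma~\ref{lem:env}, $S_i^\pm$ is empty unless $D_i\le36\kappa^{-2}$, so at most $288\kappa^{-2}$ of these sets are nonempty. By Lemma~\ref{lem:share}, the smallest interval containing a nonempty $S_i^\pm$ has $L$-length at most $4\log(1/\kappa)$. Stationarity and Borell's inequality give $1-H(L,c)\le C(L+1)e^{-c^2/3}$. Theorem~\ref{thm:window} now yields
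\[
P\Big(\sup_{t\in S}|J_t^Z|>\tfrac34a_n\Big)\le C(\log n)^{1/5-3/8}\log\log n\longrightarrow0.
\]
Since $\kappa_t\le1$, \eqref{eq:couple} also gives $\sup_S|J_t|\le\sup_S|J_t^Z|+C\,\Xi$. As $c_n(y)\sim a_n$, neither process exceeds $c_n(y-1)$ on $S$, with probability tending to one uniformly over designs.

\paragraph{The remaining times.}
Outside $S$, \eqref{eq:couple} gives $a_n|J_t-J_t^Z|\le C\,\Xi\,a_n\kappa^{1-2/p}$, which tends to zero in probability. Hence, for each $\eta\in(0,1)$ and each nonempty closed set $T\subset[x_2,x_{n-1}]$,
\begin{align*}
P\Big(\max_T|J_t^Z|\le c_n(y-\eta)\Big)-o(1)&\le P\Big(\max_T|J_t|\le c_n(y)\Big)\\
&\le P\Big(\max_T|J_t^Z|\le c_n(y+\eta)\Big)+o(1),
\end{align*}
uniformly in $T$ and in the design. Apply Appendix~\ref{app:logit} to $J^Z$ and let $\eta\downarrow0$. This proves the theorem for known $\sigma$, whether or not $t$ is restricted to the observation times.

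\paragraph{Estimated variance.}
The residual sum of squares of the straight line fit is $\sum_i\epsilon_i^2$ minus a nonnegative variable with mean $2$. We may assume that $p<4$. The Marcinkiewicz--Zygmund law then gives $\hat\sigma^2=1+O_P(n^{2/p-1})$, uniformly over designs. Replacing $\sigma$ by $\hat\sigma$ therefore amounts to moving the threshold $c_n(y)$ by $o_P(1/a_n)$, which does not affect the limits. \qed

\end{document}
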